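\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Gs}{\mathcal G_\ast}
\newcommand{\Gss}{\mathcal G_{\ast\ast}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof of the Equilibrium Characterization for\\ Potential Games on Unimodular Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neuman and Tuschmann related three notions for potential games on unimodular random graphs: minimizers of the potential, solutions of a variational inequality, and quenched Nash equilibria. We give a short, self-contained proof of their theorem under the original assumptions. Each notion says that a certain functional is nonnegative. The mean value theorem on a single edge, integrated against a reversal-invariant measure, shows that the three functionals are finite and agree up to a quadratic error. All the implications then follow from one convexity inequality. No limit is taken under an integral sign.
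\end{abstract}

\begin{description}
\item[Mathematics Subject Classification (2020):] 91A07, 91A14, 91A43
\item[Keywords:] network games, potential games, unimodular measures, mass-transport principle, Nikaido--Isoda function
\end{description}

\section{Introduction}

In a potential game, one function records the gain or loss from every unilateral deviation \cite{MS96}. With finitely many players, its minimizers are therefore Nash equilibria. For smooth convex potentials the converse also holds, as is known from the work of Radner \cite{Radner} on teams and of Neyman \cite{Neyman}. The link between minimizers and equilibria persists in mean-field games (see, e.g., \cite{Graber,HS}).

Games on large sparse networks have been studied more recently (see, e.g., \cite{CR,NTsparse}). The local weak limits of such networks are unimodular random graphs \cite{AL,AS,BS}, and Neuman and Tuschmann \cite{NT} constructed a potential $\Phi$ for games on them. Their main theorem (see \cite{NT}, Theorem~3.5) concerns costs that are convex in the player's own action. It states that the quenched Nash equilibria are the solutions of a variational inequality, that minimizers of $\Phi$ are equilibria, and that equilibria are minimizers when $\Phi$ is convex.

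The finite-player argument does not apply here. The variable of $\Phi$ is a rule shared by all players, and changing the rule may move many neighboring players at once. The proof in \cite{NT}, which is the only one we know of, deals with this by differentiating $\Phi$. One set of growth estimates shows that $\Phi$ is finite, and a second provides a majorant for dominated convergence. Two lemmas and optimality criteria from convex analysis then give the four implications one at a time (see \cite{NT}, Sections~5 and~6). We start instead from the following question:
\begin{center}
\emph{How far is a simultaneous deviation from the average of the unilateral ones?}
\end{center}

The answer is that their effects differ by a quadratic error, and that both lie within a quadratic error of the linear form in the variational inequality. This shortens the proof in two ways. First, the error bound is pointwise and integrable. It therefore gives the finiteness of $\Phi$ as a by-product and replaces differentiation under the integral sign. Second, nonnegativity passes from a functional to any convex functional that agrees with it up to such an error, so the four implications become one. We also treat private costs as loops, which leaves only edge terms to estimate.

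The ingredients have precedents. The model and the theorem are due to \cite{NT}, and we keep two ideas from that proof: applying mass transport to the linear term, and testing with a rule that is constant on the set where a given deviation is profitable (compare \cite{NT}, Proposition~3.2 and Lemma~6.2). Reversal invariance of the edge measure is the involution invariance of \cite{AS} (see also \cite{AL}, Section~2). The average of unilateral cost changes is, up to sign and normalization, the function of Nikaido and Isoda \cite{NI}. Emmons et al.\ compare small collective deviations with unilateral ones in finite symmetric teams (see \cite{Emmons}, Theorem~4.0.2), and approximations with quadratic error are standard in optimization (see, e.g., \cite{DIL,Mairal}). Our proof does not invoke any result from these papers.

Section~\ref{sec:model} recalls the model. In Section~\ref{sec:results}, we state the comparison estimate, Proposition~\ref{prop:compare}, and the theorem of \cite{NT}, Theorem~\ref{thm:main}. Section~\ref{sec:examples} contains two examples. The complete proof is given in Sections~\ref{sec:proof-prop} and~\ref{sec:proof-main}.

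\section{Model Setup}\label{sec:model}

The definitions and assumptions in this section are those of \cite{NT}, Section~2, in abbreviated notation.

\subsection{Unimodular random graphs}

Graphs are simple, connected, and locally finite, and $u\sim v$ denotes adjacency. We write $\Gs$ and $\Gss$ for the spaces of isomorphism classes $[G,o]$ and $[G,o,v]$ of graphs with one root and with two (possibly equal) roots. Both carry the Borel $\sigma$-field of the local topology. The letter $e$ always stands for $[G,o,v]$, and $\bar e:=[G,v,o]$ is its reversal.

\begin{definition}
A probability measure $\mu$ on $\Gs$ is unimodular if it obeys the mass-transport principle
\begin{equation}\label{eq:MTP}
\int\sum_{v\in V(G)}T(e)\,d\mu=\int\sum_{v\in V(G)}T(\bar e)\,d\mu,
\quad\text{for all measurable }T:\Gss\to[0,\infty].
\end{equation}
\end{definition}

\begin{assumption}\label{ass:degree}
The measure $\mu$ is unimodular and, for some $D\in\mathbb N$, is carried by graphs whose degrees are at most $D$.
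\end{assumption}

\subsection{The potential network game}

Fix a separable real Hilbert space $H$, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$, and a nonempty closed convex set $K\subset H$ of actions. An action rule is an element $x$ of $\cH:=L^2(\mu,H)$. It assigns the action $x_v:=x([G,v])$ to the player at $v$. The rules with values in $K$ almost everywhere form a convex set $\cK\subset\cH$.

The costs are given by measurable maps $f:\Gs\times H\to\R$ and $h:\Gss\times H\times H\to\R$, written $f_o(a):=f([G,o],a)$ and $h_e(a,b):=h(e,a,b)$. If the root plays $a\in H$ and all other players follow $x$, the root pays
\[
J_o(a,x):=f_o(a)+\sum_{v\sim o}h_e(a,x_v).
\]

\begin{definition}
A rule $x\in\cK$ is a quenched Nash equilibrium if, for $\mu$-a.e.\ $[G,o]$, the action $x_o$ minimizes $J_o(\cdot,x)$ over $K$.
\end{definition}

\begin{assumption}\label{ass:potential}
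There are a measurable map $\psi:\Gss\times H\times H\to\R$, written $\psi_e(a,b)$, constants $L_f,L_h\ge0$, and a point $a_\ast\in H$ with the following properties. Parts (i)--(iii) are required for $\mu$-a.e.\ $[G,o]$, all $v\sim o$, and all $a,a',b,b'\in H$.
\begin{enumerate}[label=(\roman*)]
\item The functions $f_o$, $h_e(\cdot,b)$, and $\psi_e$ are G\^ateaux differentiable.
\item The function $\psi_e$ is a potential for the edge $e$:
\begin{equation}\label{eq:potential}
\nabla_1\psi_e(a,b)=\nabla_1h_e(a,b),\qquad
\nabla_2\psi_e(a,b)=\nabla_1h_{\bar e}(b,a).
\end{equation}
\item The gradient $\nabla f_o$ is $L_f$-Lipschitz, and
\begin{equation}\label{eq:lip}
|\nabla_1h_e(a,b)-\nabla_1h_e(a',b')|\le L_h\big(|a-a'|+|b-b'|\big).
\end{equation}
\item At the point $a_\ast$,
\[
\int\Big[|f_o(a_\ast)|+|\nabla f_o(a_\ast)|^2
+\sum_{v\sim o}\big(|\psi_e(a_\ast,a_\ast)|+|\nabla_1h_e(a_\ast,a_\ast)|^2\big)\Big]d\mu<\infty.
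\]
\end{enumerate}
\end{assumption}

\section{Main Results}\label{sec:results}

We first state the comparison estimate, which needs no convexity, and then the characterization of equilibria.

\subsection{The potential functional}

As in \cite{NT}, the potential and the first-order operator of the root player are
\[
\Phi(x):=\int\Big[f_o(x_o)+\frac12\sum_{v\sim o}\psi_e(x_o,x_v)\Big]d\mu,
\qquad
F(x)_o:=\nabla f_o(x_o)+\sum_{v\sim o}\nabla_1h_e(x_o,x_v).
\]
We measure the effect of passing from a rule $x$ to a rule $z$ in three ways:
\begin{align*}
E_1(x,z)&:=\Phi(z)-\Phi(x),\\
E_2(x,z)&:=\langle F(x),z-x\rangle_{\cH},\\
E_3(x,z)&:=\int\big[J_o(z_o,x)-J_o(x_o,x)\big]\,d\mu.
\end{align*}
In $E_1$ all players switch to $z$, whereas in $E_3$ only the root does.

\begin{proposition}\label{prop:compare}
Let Assumptions~\ref{ass:degree} and~\ref{ass:potential} be in force. For all $x,z\in\cH$, the integrals defining $\Phi(z)$ and $E_3(x,z)$ converge absolutely, $F(x)\in\cH$, and
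\begin{equation}\label{eq:compare}
|E_j(x,z)-E_k(x,z)|\le C\|z-x\|_{\cH}^2,\quad j,k\in\{1,2,3\},
\end{equation}
where $C:=3(D+1)\max\{L_f,L_h\}$.
\end{proposition}
The proof is given in Section~\ref{sec:proof-prop}.

\subsection{Minimizers and quenched Nash equilibria}

\begin{assumption}\label{ass:convex}
Outside a $\mu$-null set of rooted graphs, $f_o+\sum_{v\sim o}h_e(\cdot,b_v)$ is a convex function on $H$ for all choices of $b_v\in H$.
\end{assumption}

\begin{theorem}[\cite{NT}, Theorem~3.5]\label{thm:main}
Let Assumptions~\ref{ass:degree}, \ref{ass:potential}, and~\ref{ass:convex} be in force. For $x^\ast\in\cK$, the properties
\begin{enumerate}[label=(\roman*)]
\item $\Phi(x^\ast)\le\Phi(z)$ for all $z\in\cK$,
\item $\langle F(x^\ast),z-x^\ast\rangle_{\cH}\ge0$ for all $z\in\cK$,
\item $x^\ast$ is a quenched Nash equilibrium,
\end{enumerate}
satisfy $\text{(i)}\Rightarrow\text{(ii)}\Leftrightarrow\text{(iii)}$. All three are equivalent when $\Phi$ is convex on $\cK$.
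\end{theorem}
We deduce Theorem~\ref{thm:main} from Proposition~\ref{prop:compare} in Section~\ref{sec:proof-main}.

\begin{remark}
The same proof allows unbounded degrees if the space of rules is weighted. Suppose that $\mu$ is unimodular with $\int\deg_G(o)\,d\mu<\infty$. Take $\cH:=L^2((1+\deg_G(o))\mu,H)$, and read the pairing in (ii) and in $E_2$ as an integral against $\mu$. The degree bound is used only twice below. In \eqref{eq:norm}, the factor $D+1$ now becomes $1$. The assertion $F(x)\in\cH$ is no longer needed, because the function $T$ in \eqref{eq:linear} is still integrable. Constant rules still lie in $\cH$, so the rest is unchanged. This version of the theorem covers Poisson Galton--Watson trees.
\end{remark}

\section{Examples}\label{sec:examples}

The first example displays the three functionals and the role of each convexity hypothesis.

\begin{example}[A quadratic game on $\mathbb Z$]
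Let $\mu=\delta_{[\mathbb Z,0]}$ and $H=K=\R$, so that a rule is a real number. For $f_o(a)=\alpha a^2$ and $h_e(a,b)=\psi_e(a,b)=\beta ab$, we have
\[
E_1(0,z)=(\alpha+\beta)z^2,\qquad E_2(0,z)=0,\qquad E_3(0,z)=\alpha z^2.
\]
Thus the quadratic order in \eqref{eq:compare} is sharp. For $(\alpha,\beta)=(-1,2)$, the rule $0$ minimizes $\Phi$ but is not an equilibrium. For $(\alpha,\beta)=(1,-2)$, it is an equilibrium but not a minimizer. Hence neither convexity hypothesis can be omitted.
\end{example}

The paper \cite{NT} also states a thermodynamic limit for $\Phi$ (see \cite{NT}, Theorem~3.9). That result is independent of Theorem~\ref{thm:main} and is not reproved here. It is stated for measurable rules, and the next example shows that it needs a further hypothesis, such as continuity of the rule.

\begin{example}[Cycles]
Let $H=\R$, $f_o(a)=a$, and $h=\psi=0$, and let $x$ be the indicator of the set of finite rooted graphs. The $n$-cycles converge locally to $\mathbb Z$. The potential of $x$ equals $1$ on every cycle and $0$ on $\mathbb Z$.
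\end{example}

\section{Proof of Proposition~\ref{prop:compare}}\label{sec:proof-prop}

We write everything in terms of edges and then apply the mean value theorem on each edge.

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
\textbf{Step 1.} The values of $h$ and $\psi$ at a loop $e=[G,o,o]$ do not enter the model, so we may set
\[
h_e(a,b):=f_o(a),\qquad \psi_e(a,b):=f_o(a)+f_o(b),\qquad\text{for }e=[G,o,o].
\]
Let $N(o)$ consist of $o$ and its neighbors, and define a measure $\nu$ on $\Gss$ by $\nu(A):=\int\sum_{v\in N(o)}\mathbf 1_A(e)\,d\mu$. The definitions of $J$, $F$, and $\Phi$ become
\[
J_o(a,x)=\sum_{v\in N(o)}h_e(a,x_v),\quad
F(x)_o=\sum_{v\in N(o)}\nabla_1h_e(x_o,x_v),\quad
\Phi(x)=\frac12\int\psi_e(x_o,x_v)\,d\nu.
\]
By Assumption~\ref{ass:potential}, both \eqref{eq:potential} and \eqref{eq:lip} hold for $\nu$-a.e.\ $e$, loops included, with $L:=\max\{L_f,L_h\}$ in place of $L_h$. Moreover, $\psi_e(a_\ast,a_\ast)\in L^1(\nu)$ and $\nabla_1h_e(a_\ast,a_\ast)\in L^2(\nu,H)$.

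By \eqref{eq:MTP}, the reversal $e\mapsto\bar e$ preserves $\nu$. In particular, \eqref{eq:lip} also holds at $\bar e$ for $\nu$-a.e.\ $e$, and
\begin{equation}\label{eq:norm}
\int|y_v|^2\,d\nu=\int|y_o|^2\,d\nu\le(D+1)\|y\|_{\cH}^2,\quad y\in\cH.
\end{equation}

\textbf{Step 2.} Fix $x,z\in\cH$, and put
\[
y:=z-x,\qquad q(e):=\nabla_1h_e(x_o,x_v),\qquad T(e):=\langle q(e),y_o\rangle.
\]
The map $q$ is measurable, since its coordinates are limits of difference quotients of $h$. By \eqref{eq:lip},
\[
|q(e)|\le|\nabla_1h_e(a_\ast,a_\ast)|+L\big(|x_o-a_\ast|+|x_v-a_\ast|\big),
\]
so $q\in L^2(\nu,H)$ by \eqref{eq:norm}. The Cauchy--Schwarz inequality now gives $T\in L^1(\nu)$ and $\|F(x)\|_{\cH}^2\le(D+1)\int|q|^2\,d\nu<\infty$. By reversal invariance,
\begin{equation}\label{eq:linear}
\int T(\bar e)\,d\nu=\int T(e)\,d\nu=E_2(x,z).
\end{equation}

\textbf{Step 3.} For $\nu$-a.e.\ $e$, \eqref{eq:potential} shows that $g(t):=\psi_e(x_o+ty_o,x_v+ty_v)$ has derivative
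\[
g'(t)=\langle\nabla_1h_e(x_o+ty_o,x_v+ty_v),y_o\rangle
+\langle\nabla_1h_{\bar e}(x_v+ty_v,x_o+ty_o),y_v\rangle.
\]
Thus $g'(0)=T(e)+T(\bar e)$, and $|g'(t)-g'(0)|\le L(|y_o|+|y_v|)^2$ on $[0,1]$ by \eqref{eq:lip}. Applying the mean value theorem to $g$, and likewise to $t\mapsto h_e(x_o+ty_o,x_v)$, we get
\begin{align}
\big|\psi_e(z_o,z_v)-\psi_e(x_o,x_v)-T(e)-T(\bar e)\big|&\le2L\big(|y_o|^2+|y_v|^2\big),\label{eq:psi}\\
\big|h_e(z_o,x_v)-h_e(x_o,x_v)-T(e)\big|&\le L|y_o|^2.\label{eq:h}
\end{align}
Hence the increments of $\psi_e$ and $h_e$ on the left are $\nu$-integrable. For $h_e$, this gives the absolute convergence of $E_3(x,z)$. For $\psi_e$, the choice $x\equiv a_\ast$ gives that of $\Phi(z)$, for every $z\in\cH$. Integrating \eqref{eq:psi} and \eqref{eq:h} for general $x$, and using \eqref{eq:norm} and \eqref{eq:linear}, we obtain
\[
|2E_1-2E_2|\le4L(D+1)\|y\|_{\cH}^2,\qquad |E_3-E_2|\le L(D+1)\|y\|_{\cH}^2.
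\]
These two bounds imply \eqref{eq:compare}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

It remains to pass nonnegativity from one functional to another.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $x:=x^\ast$ and $E_k(z):=E_k(x,z)$, so that $E_k(x)=0$.

\textbf{Step 1.} Properties (i), (ii), and (iii) say, respectively, that $E_1$, $E_2$, and $E_3$ are nonnegative on $\cK$. The only point that is not immediate is that $E_3\ge0$ implies (iii). Given $a\in K$, let $z\in\cK$ equal $a$ on the set
\[
A_a:=\big\{[G,o]:J_o(a,x)<J_o(x_o,x)\big\}
\]
and $x$ elsewhere. The integrand of $E_3(z)$ is negative on $A_a$ and zero elsewhere, so $E_3(z)\ge0$ forces $\mu(A_a)=0$. Now let $a$ range over a countable dense subset of $K$. Almost surely $J_o(\cdot,x)$ has a Lipschitz gradient and is therefore continuous, so (iii) follows.

\textbf{Step 2.} Suppose that $E_j$ is nonnegative and $E_k$ is convex on $\cK$. For $z\in\cK$ and $t\in(0,1]$, the rule $z^t:=x+t(z-x)$ lies in $\cK$, and \eqref{eq:compare} gives
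\[
tE_k(z)\ \ge\ E_k(z^t)\ \ge\ E_j(z^t)-Ct^2\|z-x\|_{\cH}^2\ \ge\ -Ct^2\|z-x\|_{\cH}^2.
\]
Dividing by $t$ and letting $t\downarrow0$ yields $E_k(z)\ge0$.

Thus each of the three properties implies every property whose functional is convex. The functional $E_2$ is affine, $E_3$ is convex by Assumption~\ref{ass:convex}, and $E_1$ is convex on $\cK$ whenever $\Phi$ is. This proves all the asserted implications.
\end{proof}

\end{document}
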